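# A square-root law for tuning LinUCB from offline tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

The exploration parameter of LinUCB can be learned from offline tasks drawn from the same distribution as the test task. The known bound on the number of tasks is linear in the horizon $T$, and it makes no use of the independence of the contexts within a task. We ask what this independence is worth. With $n$ arms and $d$ features, we show that $\tilde O(d\sqrt{nT}/\epsilon^2)$ tasks suffice to learn an $\epsilon$-optimal parameter, with no smoothness, margin or linearity assumption. For long horizons and $d\ge20$, we prove a lower bound that matches this in $d$, $n$, $T$ and $\epsilon$ up to logarithmic factors. The upper bound comes from a new inequality for adaptive decisions made in random order, and it extends to other algorithms that ignore the order of their past observations. The lower bound comes from tasks on which LinUCB computes the binary digits of its own parameter.

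## 1 Introduction

LinUCB [LCLS10] is a standard algorithm for contextual bandits. Its performance depends on an exploration parameter $\alpha$, which practitioners usually tune. Sharma and Suggala [SS25] study how to learn $\alpha$ from related offline tasks. They fix the randomness of a task, so that the loss becomes a piecewise constant function of $\alpha$. If $Q_{\mathcal D}$ is the expected number of pieces, then about $\epsilon^{-2}\log Q_{\mathcal D}$ tasks suffice.

For UCB without contexts they prove $\log Q_{\mathcal D}=O(n\log T)$, and they point out that this relies on i.i.d. rewards. For LinUCB they prove $\log Q_{\mathcal D}=O(T\log n)$, which allows one piece for every sequence of arms. On arbitrary input sequences, exponentially many pieces do occur.

**Example 1.** Take two arms with scalar features $h$ and $2h$, paying $2^{-t}$ and $-2^{-t-1}$ in round $t$. In the notation of Section 3, LinUCB plays the second arm exactly when $\alpha>-b/\sqrt K$. The quantity $-b/h$ then rises by $2^{-t}$, and otherwise it falls by $2^{-t}$. As $h\to0$ we have $K\to1$, so the run is a binary search for $\alpha/h\in(0,1)$. The total reward takes $2^{T-1}$ different values.

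This example needs each scale to arrive at the right time. An i.i.d. task cannot schedule its inputs. It can, however, place atoms at arbitrarily fine scales, so anti-concentration arguments do not apply. We therefore ask: *does independence of the contexts, by itself, make LinUCB easier to tune, and by how much?*

We show that it replaces $T$ by $\sqrt T$. Our contributions are as follows.

- We bound $Q_{\mathcal D}$ for algorithms whose decisions depend on the past only as a multiset (Section 4).
- For LinUCB we obtain $\log Q_{\mathcal D}=O(d\sqrt{nT}\log nT)$. The resulting sample complexity is attained under bandit feedback, with $O(nT)$ uniformly random pulls per task (Section 5). The same bounds hold for the noise parameter of GP-UCB with a finite-rank kernel (Section 6).
- For long horizons, we show that every learner needs $\Omega(\epsilon^{-2}d\sqrt{nT/\log d})$ tasks, however short the parameter interval (Section 7). Thus the worst-case number of pieces is $\exp(\tilde\Theta(d\sqrt{nT}))$.

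## 2 Related Work

**Hyperparameter transfer for bandits.** The framework and the quantity $Q_{\mathcal D}$ are due to [SS25]. To our knowledge, their Theorem 7.3 is the best previous bound for LinUCB under arbitrary task distributions, and no lower bound polynomial in $T$ was known. Blum et al. [BGRS25] apply the framework to improving bandits. Tuning within a single task [DKL+22, KHL24] is a different problem, in which the cost is measured by regret.

**Data-driven algorithm design.** Sample complexity bounds in this area typically count the pieces of a dual function [GR17, BDD+21]. Better bounds can follow from randomness inside the algorithm [BDW18] or from smoothness of the input [BDV18, Sha26]. Our upper bound uses only the random order of the input. One-parameter families of large pseudo-dimension are known in clustering [BNVW17], and bit extraction is a classical lower bound technique [BMM98]. The new difficulty here is to make a fixed algorithm extract bits from inputs that arrive at random.

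**Permutation channels.** The closest results to our main inequality bound the information that survives a random shuffle [Mak20, TP23, HN24]. In particular, Han and Niles-Weed [HN24, Corollary 1.4] bound it using the metric entropy of a convex hull. Their inputs are chosen in advance, and their bound requires that no two input distributions be mutually singular. We need inputs that are chosen adaptively and may be singular. We also need to control a sum of maximal probabilities, known as a Shtarkov sum [Sht87], which is stronger than controlling mutual information.

## 3 Preliminaries

Let $n,T\ge2$. A *task* $P$ is a distribution over items $z=(x_1,\dots,x_n;y_1,\dots,y_n)$. The features $x_i$ lie in the unit ball of $\mathbb R^d$ and the rewards $y_i$ lie in $[-1,1]$. A run uses i.i.d. items $\mathbf z=(z_1,\dots,z_T)$. In round $t$ the player sees the features, chooses an arm $a_t$ and observes its reward.

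LinUCB($\alpha$) maintains $K=I+\sum xx^\top$ and $b=\sum yx$, where the sums are over the arms played so far. It plays the arm maximizing the index

$$\mathcal I(x)=b^\top K^{-1}x+\alpha\sqrt{x^\top K^{-1}x},$$

with ties going to the lowest-numbered arm.

The parameter ranges over an interval $\mathcal P\subseteq[0,\infty)$. Write

$$l^{P,\mathbf z}_T(\alpha)=-\frac1T\sum_{t=1}^Ty_{t,a_t},\qquad l^P_T(\alpha)=\mathbb E_{\mathbf z}\,l^{P,\mathbf z}_T(\alpha).$$

Average regret differs from this loss by a term that does not depend on $\alpha$. The learner receives $N$ tasks from an unknown distribution $\mathcal D$. A parameter is *$\epsilon$-optimal* if it minimizes $\mathbb E_{P\sim\mathcal D}\,l^P_T$ over $\mathcal P$ to within $\epsilon$.

**Definition 1** ([SS25]). The *derandomized dual complexity* $Q_{\mathcal D}$ is the expected number of maximal intervals on which $l^{P,\mathbf z}_T$ is constant. The expectation is over $P\sim\mathcal D$ and $\mathbf z$, and single points count as intervals.

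We use two known results.

**Fact 3.1** ([SS25], proofs of Theorems 6.1 and 6.2). Consider $N$ i.i.d. piecewise constant functions $\mathcal P\to[-1,1]$, each with $Q$ pieces in expectation. With probability at least $1-\delta$, their average is uniformly within $O\big(\sqrt{\log(NQ/\delta)/N}\big)$ of its expectation.

**Fact 3.2** ([War68, GJ95]). If $m\ge\nu$, then $m$ polynomials of degree at most $\Delta$ in $\nu$ real variables realize at most $(8e\Delta m/\nu)^\nu$ sign patterns in $\{-,0,+\}^m$.

## 4 Sample complexity of tuning order-free algorithms

The statistics $K$ and $b$ are sums, so they do not record the order of the observations. We isolate this property.

**Definition 2.** A family $\{A_\rho:\rho\in\mathcal P\}$ with $n$ actions is *order-free* if its action in round $t$ has the form $A_\rho(H,z_t)\in[n]$, where $H$ is the multiset of earlier (item, action) pairs.

- It has *policy count* $M$ if, on any $T$ items, the maps $A_\rho(H,\cdot)$ have at most $M$ distinct restrictions as $\rho$ and $H$ vary.
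- It has *switch count* $J$ if, for every $H$ and $z$, the map $\rho\mapsto A_\rho(H,z)$ is locally constant outside a set $Z(H,z)$ of at most $J$ points.

Both counts concern a single decision. The next theorem uses them to control an entire run.

**Theorem 4.1.** *For an order-free family with policy count $M$ and switch count $J$, and for every $\mathcal D$,*

$$Q_{\mathcal D}\le1+4eJT\exp\Big(2\sqrt{nT(2+\ln T)\ln(2M)}\Big).$$

*This holds for any loss determined by the items and the actions.*

The proof rests on a game. Fix a set of policies $\mathcal F\subseteq[n]^m$. Items $1,\dots,m$ arrive in uniformly random order. Before each arrival, a player who has seen the earlier arrivals chooses some $f\in\mathcal F$. If item $i$ then arrives, it gets the label $f(i)$. For $\sigma\in[n]^m$, let $V(\sigma)$ be the largest probability with which a player can end with the labeling $\sigma$.

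**Lemma 4.2.** *If $m\ge1$ and $|\mathcal F|\le M$, then*

$$\sum_{\sigma\in[n]^m}V(\sigma)\le2e\exp\Big(2\sqrt{nm(2+\ln m)\ln(2M)}\Big).$$

For example, let $\mathcal F$ consist of the zero function and the indicators of single items. To label $k$ given items with ones, the player must guess their order. The sum is therefore $\sum_k\binom mk/k!=e^{\Theta(\sqrt m)}$, the expected number of increasing subsequences of a random permutation.

*Proof sketch for Theorem 4.1.* Fix the first $t-1$ items, but not their order. Each labeling $\sigma$ of these items gives at most $J$ candidate breakpoints for round $t$, and the candidates do not depend on the order. A candidate is a true breakpoint only if the algorithm, run with that parameter, produces $\sigma$. This has probability at most $V(\sigma)$. The full proofs are in Appendices A and B. $\square$

## 5 Tuning the exploration parameter

A decision rule of LinUCB is described by a vector and a matrix, which gives $\log M=O(d^2\log nT)$.

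**Theorem 5.1.** *For LinUCB($\alpha$) and every $\mathcal D$, we have $\log Q_{\mathcal D}=O(d\sqrt{nT}\log nT)$.*

This improves on $O(T\log n)$ once $T$ exceeds $nd^2$ by a polylogarithmic factor.

Evaluating $l_T^{P,\mathbf z}$ at every $\alpha$ requires the rewards of arms that were not played. We avoid this with the replay method of Li et al. [LCLW11], which scans a log of random pulls and keeps those that agree with the algorithm. Replay is itself order-free. It runs for about $n$ times as many rounds but has only two actions, keep and skip, so Theorem 4.1 gives the same rate.

**Theorem 5.2.** *Let $e^{-T}\le\epsilon<1$ and $0<\delta<1$. Suppose that each offline task is observed for $T_o=32nT$ rounds of uniformly random pulls, with bandit feedback. For every $\mathcal D$, minimizing the average replay loss over*

$$N=O\left(\frac1{\epsilon^2}\Big(d\sqrt{nT}\log nT+\log\frac1{\epsilon\delta}\Big)\right)$$

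*tasks gives an $\epsilon$-optimal $\alpha$ with probability at least $1-\delta$.*

Both theorems are proved in Appendix C.

## 6 Tuning the noise parameter

Consider GP-UCB [SKKS10] with the kernel $\langle x,x'\rangle$ on $d$ features, choosing among the $n$ points offered in each round. With noise parameter $s>0$ and a fixed schedule $\beta_t\ge0$, its index is

$$b^\top K_s^{-1}x+\sqrt{\beta_t\,s\,x^\top K_s^{-1}x},\qquad K_s=sI+\sum xx^\top.$$

**Theorem 6.1.** *Theorems 5.1 and 5.2 also hold for tuning $s$ over any interval in $(0,\infty)$.*

*Proof.* The family is order-free, since $t=|H|+1$. Its decision rules have the form (C.1), so the bound on the policy count is unchanged. Each quantity in (C.2) is a polynomial in $s$ of degree at most $4d$, divided by a power of $\det K_s>0$. Hence $J=O(dn^2)$, and the rest of Appendix C applies as written. $\square$

## 7 A matching lower bound

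**Theorem 7.1.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $d\ge20$, $n\ge2$ and $T\ge C_0\,nd^2(d^4+n^2)\log d$. Let $\mathcal P=[\alpha_{\min},\alpha_{\max}]$ with $0<\alpha_{\min}<\alpha_{\max}$, and let $0<\epsilon\le10^{-3}$. A learner that outputs an $\epsilon$-optimal $\alpha\in\mathcal P$ with probability at least $0.95$ for every $\mathcal D$ needs*

$$N\ge\frac{c_0\,d}{\epsilon^2}\sqrt{\frac{nT}{\log d}}$$

*tasks, even if it is given a complete description of each sampled task. Moreover, some $\mathcal D$ has $\log Q_{\mathcal D}\ge c_0\,d\sqrt{nT/\log d}$.*

We prove this by running a small computer inside LinUCB. Its memory consists of real *registers* $r\in\mathbb R^{14}$ and $m^2$ integer *cells*, all initially zero. One register, $\phi$, is called the flag. Each round presents a *menu* of instructions. Every instruction has a real-valued *guard* and an effect. There are three kinds of menu.

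- A **register menu** specifies a direction $u\in\mathbb R^{14}$, a cell $C$ and numbers $\gamma_0,\gamma_1$. It has between $1$ and $n-1$ instructions. Instruction $i$ has guard $\langle w_i,r\rangle+\alpha(\gamma_0+\gamma_1C)$ and adds $\lambda_iu$ to $r$. We require $\langle w_i,u\rangle$ to be negative and independent of $i$.
- A **cell menu** has one instruction. Its guard is $\langle w,r\rangle$ for some $w\ne0$, and it adds a specified sign $\pm1$ to a specified cell.
- The **pay menu** has one instruction, with guard $\phi-\alpha/(2\alpha_{\max})$ and no effect.

The *options* of a menu are its instructions together with an idle option, which has guard $0$ and no effect.

**Lemma 7.2.** *Fix a finite list of menus, a horizon $T$ and $\tau\in(0,1)$, and let $d\ge16+2m$. The options can be represented by arms with deterministic rewards so that the following hold.*

1. *The idle option of the pay menu has reward $\xi$, for either choice of $\xi\in\{-1,1\}$. All other rewards have absolute value at most $\tau$. Neither they nor the features depend on $\xi$.*
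2. *For every $\alpha\in\mathcal P$ and every sequence of $T$ menus, LinUCB($\alpha$) always chooses an option whose guard is within $\tau$ of the largest guard in its menu.*
3. *Given the earlier choices, the indices of options outside the pay menu do not depend on $\xi$.*

The proof, in Appendix D, stores the registers in $b$ and the cells in off-diagonal entries of $K$.

*Proof sketch for Theorem 7.1.* We write a program that reads $k$ binary digits of $\alpha$. To record a digit, it must add the corresponding power of two to a register. A round offers about $n$ of these $k$ powers, so the wait for a given one is about $k/n$ rounds. Reading one digit at a time would therefore take $k^2/n$ rounds.

The program instead buffers $\Theta(d^2)$ digits in the cells and waits for their powers simultaneously. This takes about $k^2/(nd^2)$ rounds, so $k\approx d\sqrt{nT}$ digits can be read. A task then rewards one value of one digit, and the learner must solve $k$ independent testing problems. The full proof is in Appendix E. $\square$

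## 8 Conclusion, Limitations and Future Work

For long horizons, the worst-case number of tasks needed to tune LinUCB is $\tilde\Theta(d\sqrt{nT}/\epsilon^2)$. The saving over the linear bound comes from the random order of the contexts.

The hard tasks use signed rewards and exponentially fine numerical scales. They determine the worst case, and we do not suggest that they resemble applications. They can be made to have exactly linear mean rewards (Remark 1), but the coefficient vector then has very large norm. If that norm is bounded and $\mathcal P$ contains a theoretically valid width, then average regret $\tilde O(d/\sqrt T)$ needs no tuning [APS11]. The cost of tuning to finer accuracy in that model remains open.

Our lower bound does not cover short horizons or $d<20$. It would also be interesting to close the logarithmic gap and to extend Theorem 4.1 to several hyperparameters.

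## References

[APS11] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[BDD+21] M.-F. Balcan, D. DeBlasio, T. Dick, C. Kingsford, T. Sandholm, E. Vitercik. How much data is sufficient to learn high-performing algorithms? STOC, 2021.

[BDV18] M.-F. Balcan, T. Dick, E. Vitercik. Dispersion for data-driven algorithm design, online learning, and private optimization. FOCS, 2018.

[BDW18] M.-F. Balcan, T. Dick, C. White. Data-driven clustering via parameterized Lloyd's families. NeurIPS, 2018.

[BGRS25] A. Blum, M. Garicano, K. Ravichandran, D. Sharma. Algorithm design and stronger guarantees for the improving multi-armed bandits problem. arXiv:2511.10619.

[BMM98] P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. Neural Computation, 1998.

[BNVW17] M.-F. Balcan, V. Nagarajan, E. Vitercik, C. White. Learning-theoretic foundations of algorithm configuration for combinatorial partitioning problems. COLT, 2017.

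[DKL+22] Q. Ding, Y. Kang, Y.-W. Liu, T. Lee, C.-J. Hsieh, J. Sharpnack. Syndicated bandits. NeurIPS, 2022.

[GJ95] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning, 1995.

[GR17] R. Gupta, T. Roughgarden. A PAC approach to application-specific algorithm selection. SIAM J. Computing, 2017.

[HN24] Y. Han, J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, September 2024 version.

[KHL24] Y. Kang, C.-J. Hsieh, T. Lee. Online continuous hyperparameter optimization for generalized linear contextual bandits. TMLR, 2024.

[LCLS10] L. Li, W. Chu, J. Langford, R. Schapire. A contextual-bandit approach to personalized news article recommendation. WWW, 2010.

[LCLW11] L. Li, W. Chu, J. Langford, X. Wang. Unbiased offline evaluation of contextual-bandit-based news article recommendation algorithms. WSDM, 2011.

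[Mak20] A. Makur. Coding theorems for noisy permutation channels. IEEE Trans. Information Theory, 2020.

[Sha26] D. Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887.

[Sht87] Y. Shtarkov. Universal sequential coding of single messages. Problems of Information Transmission, 1987.

[SKKS10] N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting. ICML, 2010.

[SS25] D. Sharma, A. S. Suggala. Offline-to-online hyperparameter transfer for stochastic bandits. arXiv:2501.02926.

[TP23] J. Tang, Y. Polyanskiy. Capacity of noisy permutation channels. IEEE Trans. Information Theory, 2023.

[War68] H. Warren. Lower bounds for approximation by nonlinear manifolds. Trans. AMS, 1968.

## A Proof of Lemma 4.2

**A recursion.** Fix $\sigma$. For $S\subseteq[m]$, let $W(S)$ be the largest number of orders of $S$ on which a single deterministic strategy labels all of $S$ according to $\sigma$. Then $V(\sigma)=W([m])/m!$. Conditioning on the first arrival gives

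$$W(\emptyset)=1,\qquad W(S)=\max_{f\in\mathcal F}\sum_{i\in S:\,f(i)=\sigma_i}W(S\setminus\{i\}).\tag{A.1}$$

**A potential.** Define $\psi(0)=1$ and $\psi(j+1)=\psi(j)e^{1/\psi(j)}$. Since $1+x\le e^x\le1+x+x^2$ on $[0,1]$, induction gives

$$j+1\le\psi(j)\le1+j+\sum_{i=1}^j\frac1i\le c+\Big(1+\frac1m\Big)j,\qquad c:=2+\ln m.\tag{A.2}$$

For a finite multiset $L$ of policies from $\mathcal F$, let $L_{i,a}$ count the members of $L$ that give item $i$ the label $a$. For $\lambda>0$, set

$$\Phi_\sigma(S)=\sum_Le^{-\lambda|L|}\prod_{i\in S}\psi(L_{i,\sigma_i}),$$

where the sum is over all such multisets. It converges by (A.2), and $\Phi_\sigma(\emptyset)\ge1$. We claim that for every $f\in\mathcal F$,

$$\sum_{i\in S:\,f(i)=\sigma_i}\Phi_\sigma(S\setminus\{i\})\le\lambda\,\Phi_\sigma(S).\tag{A.3}$$

Normalize the terms of $\Phi_\sigma(S)$ to a probability distribution $p(L)$, and put

$$X(L)=\sum_{i\in S:\,f(i)=\sigma_i}\frac1{\psi(L_{i,\sigma_i})}.$$

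The left side of (A.3) equals $\Phi_\sigma(S)\,\mathbb E_pX$. By the definition of $\psi$, adding one copy of $f$ to $L$ gives

$$p(L+f)=p(L)\,e^{X(L)-\lambda}.$$

The map $L\mapsto L+f$ is injective, so $\mathbb E_pe^{X-\lambda}\le1$. Jensen's inequality gives $\mathbb E_pX\le\lambda$, which proves (A.3).

By (A.1), (A.3) and induction on $|S|$, we obtain $W(S)\le\lambda^{|S|}\Phi_\sigma(S)$.

**Summing over labelings.** We have $\sum_aL_{i,a}=|L|$ for each $i$, and there are at most $M^k$ multisets of size $k$. By (A.2),

$$\sum_\sigma V(\sigma)\le\frac{\lambda^m}{m!}\sum_Le^{-\lambda|L|}\prod_{i=1}^m\sum_{a=1}^n\psi(L_{i,a})\le\frac{e\lambda^m}{m!}\sum_{k\ge0}M^ke^{-\lambda k}(k+nc)^m.$$

Take $\lambda=\mu+\ln(2M)$ with $\mu>0$. Since $(k+nc)^m/m!\le\mu^{-m}e^{\mu(k+nc)}$, the last expression is at most

$$e\Big(\frac\lambda\mu\Big)^me^{\mu nc}\sum_{k\ge0}2^{-k}\le2e\exp\Big(\frac{m\ln(2M)}\mu+\mu nc\Big).$$

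Choosing $\mu=\sqrt{m\ln(2M)/(nc)}$ completes the proof. $\square$

## B Proof of Theorem 4.1

Fix a task. Let $H_{t-1}(\rho)$ be the history of $A_\rho$ after $t-1$ rounds. Call $\rho$ *critical in round $t$* if $\rho\in Z(H_{t-1}(\rho),z_t)$, and let $N_t$ be the number of such parameters.

If $\rho$ is critical in no round, then induction on $t$ shows that the action sequence is constant in a neighborhood of $\rho$. The loss therefore has at most $1+2\sum_tN_t$ pieces.

Fix $t$ and put $m=t-1$. Shuffling the first $m$ items uniformly does not change the law of the input. We may therefore fix $z_1,\dots,z_t$ and bound the expectation of $N_t$ over the shuffle alone.

For $\sigma\in[n]^m$, let $H_\sigma$ be the multiset $\{(z_i,\sigma_i):i\le m\}$. Then

$$N_t=\sum_\sigma\ \sum_{\rho\in Z(H_\sigma,z_t)}\mathbf 1\big[A_\rho\text{ takes action }\sigma_i\text{ on item }i\text{ for every }i\le m\big].$$

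The sets $Z(H_\sigma,z_t)$ do not depend on the shuffle. For fixed $\rho$, the algorithm is a player in the game of Lemma 4.2. Before each arrival it selects the restriction of $A_\rho(H,\cdot)$ to $z_1,\dots,z_m$, from a fixed set of at most $M$ policies.

Each indicator thus has expectation at most $V(\sigma)$, and $\mathbb EN_t\le J\sum_\sigma V(\sigma)$. For $t=1$ this sum equals $1$, and for $t>1$ Lemma 4.2 bounds it. Summing over $t$ and averaging over tasks proves the theorem. $\square$

## C Proofs of Theorems 5.1 and 5.2

*Proof of Theorem 5.1.* LinUCB is order-free. For fixed $H$ and $z$ its indices are affine in $\alpha$, so $J\le n^2$. Each decision rule has the form

$$z\mapsto\arg\max_i\ \theta^\top x_i+\sqrt{x_i^\top Bx_i}\tag{C.1}$$

with $B$ positive semidefinite. The pair $(\theta,B)$ has at most $2d^2$ coordinates.

Comparing arms $i$ and $j$ means finding the sign of $U+\sqrt p-\sqrt q$, where $U=\theta^\top(x_i-x_j)$, $p=x_i^\top Bx_i$ and $q=x_j^\top Bx_j$. This sign is determined by the signs of

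$$U,\qquad p-q,\qquad E:=U^2-p-q,\qquad4pq-E^2.\tag{C.2}$$

Indeed, the first two decide it unless their signs are strictly opposite. In that case it is the sign of $U$ times the sign of $U^2-(\sqrt p-\sqrt q)^2=E+2\sqrt{pq}$. The latter is positive if $E>0$, and otherwise it has the sign of $4pq-E^2$.

On $T$ fixed items, the rule is therefore determined by the signs of at most $2n^2T$ polynomials of degree at most $4$ in $(\theta,B)$. Fact 3.2, with polynomials repeated if necessary, gives $\log M=O(d^2\log nT)$. Now apply Theorem 4.1. $\square$

*Proof of Theorem 5.2.* A logged item consists of the features, the random arm and its reward. Replay keeps an item if two conditions hold:

- fewer than $T$ items have been kept so far;
- LinUCB($\alpha$), trained on the kept items, would choose the logged arm.

The replay loss is $-1/T$ times the sum of the kept rewards.

Imagine that the log continues forever. Until $T$ items have been kept, each item is kept with probability $1/n$, whatever the past, its features and its reward vector. The kept items therefore have the law of a true run. For every $\alpha$, the bias caused by stopping at $T_o$ is at most

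$$\Pr[\mathrm{Bin}(32nT,1/n)<T]\le e^{-4T}\le\epsilon/4,$$

by the Chernoff bound.

Replay is an order-free family with two actions and horizon $T_o$. Its switch count is at most $n^2$. Each of its policies either skips every item or is determined by a rule (C.1), so $\log M=O(d^2\log nT)$. By Theorem 4.1, the logarithm of its expected number of pieces is $O(d\sqrt{nT}\log nT)$.

For the stated $N$, Fact 3.1 bounds the uniform deviation by $\epsilon/4$ with probability at least $1-\delta$. The average replay loss is then uniformly within $\epsilon/2$ of the true expected loss, so its minimizer is $\epsilon$-optimal. $\square$

## D Proof of Lemma 7.2

Use $14$ coordinates of $\mathbb R^d$ for the registers. Among the remaining basis vectors, choose $m$ *row* vectors, $m$ *column* vectors and two more vectors $e_*,e_0$. Identify each cell with a pair $(e,f)$ of a row vector and a column vector.

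Let $h>0$ be small. Implicit constants may depend on the menus, $T$ and $\alpha_{\max}$. They do not depend on $h$, $\alpha$ or the history.

**The arms.** For a register menu with cell $(e,f)$, put $v=e-u$ and define

$$v_i=v+h^3(w_i+\zeta_ie_*)\quad(i\ge1),\qquad v_0=v+h^2\gamma_1\|v\|f+\zeta_0e_*.$$

For $i\ge1$, choose constants $\zeta_i$ so that $\|w_i\|^2+\zeta_i^2$ does not depend on $i$. Since $\langle w_i,u\rangle$ is a common negative number, these $v_i$ have a common norm $R$, and $R^2-\|v\|^2$ is positive and of order $h^3$. We can therefore choose $\zeta_0=O(h^{3/2})$ so that

$$\|v_0\|=R-h^6\gamma_0.$$

Represent the options as follows, where $e_\phi$ is the basis vector of the flag register.

| Option | Feature | Reward |
|---|---|---|
| register instruction $i$ | $h^2v_i$ | $-h\lambda_i$ |
| idle in a register menu | $h^2v_0$ | $0$ |
| instruction adding $\pm1$ to cell $(e,f)$ | $h^2(e\pm f)$ | $0$ |
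| idle in that cell menu | $h^2(e-w/\lVert w\rVert)$ | $0$ |
| pay instruction | $h^4e_\phi$ | $0$ |
| idle in the pay menu | $h^4\big(1+h^3/(2\alpha_{\max})\big)e_0$ | $\xi$ |

Fill any unused arm positions with copies of the idle arm. For small $h$, the features lie in the unit ball and (1) holds. The only feature with an $e_0$ component is a multiple of $e_0$. Hence $K$ is block diagonal with respect to $e_0$, which gives (3).

**The state.** After any sequence of at most $T$ choices, the vector $b$ has:

- register part $h^3r+O(h^6)$;
- row part $O(h^3)$ and column part $0$;
- $e_*$ coordinate $O(h^6)$ and $e_0$ coordinate $O(h^4)$.

Also $K=I+h^4A+O(h^8)$, where $A=\sum v'v'^\top$ and $h^2v'$ ranges over the features chosen outside the pay menu. For $x$ with norm bounded above and away from zero, it follows that

$$\mathcal I(x)=\langle b,x\rangle+\alpha\|x\|-\frac{\alpha h^4}{2\|x\|}\,x^\top Ax+O(h^7).\tag{D.1}$$

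The index is positively homogeneous, so within a menu we may drop the common factor $h^2$ or $h^4$.

**Register menus.** The difference $v_i-v_0$ has no row or $e_0$ component. Hence

$$\langle b,v_i-v_0\rangle=h^6\langle w_i,r\rangle+O(h^7).$$

We have $\langle v',f\rangle=O(h^2)$ unless $v'$ comes from a cell instruction. For a cell instruction, $\langle v',f\rangle\langle v',v\rangle$ is exactly the amount it adds to the cell $C=(e,f)$. Therefore $f^\top Av=C+O(h^2)$. Together with $Ae_*=O(h^{3/2})$, this gives

$$v_i^\top Av_i=v^\top Av+O(h^3),\qquad v_0^\top Av_0=v^\top Av+2h^2\gamma_1\|v\|C+O(h^3).$$

Both $\|v_i\|$ and $\|v_0\|$ equal $\|v\|+O(h^3)$, and their difference is $h^6\gamma_0$. Substituting in (D.1),

$$\mathcal I(v_i)-\mathcal I(v_0)=h^6\big(\langle w_i,r\rangle+\alpha(\gamma_0+\gamma_1C)+O(h)\big).$$

**Other menus.** In a cell menu both vectors have norm $\sqrt2$, so the index difference is $h^3\big(\langle w,r\rangle/\|w\|+O(h)\big)$. In the pay menu it is $h^3\big(\phi-\alpha/(2\alpha_{\max})+O(h)\big)$.

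In every menu, the index differences are thus a common positive multiple of the guards, up to an error $O(h)$ in each guard. Taking $h$ small gives (2). $\square$

## E Proof of Theorem 7.1

Set

$$m=\Big\lfloor\frac{d-16}2\Big\rfloor,\qquad D=\Big\lfloor\frac{m^2}2\Big\rfloor,\qquad G=\Bigg\lfloor\sqrt{\frac T{6000\,nD(9+\ln D)}}\Bigg\rfloor,\qquad k=(n-1)GD.$$

Then $D\ge2$ and $D=\Theta(d^2)$. For $C_0$ large enough, $G\ge\max\{D,n\}$ and $k=\Theta(d\sqrt{nT/\log d})$.

Write $\bar\alpha_1=(\alpha-\alpha_{\min})/(\alpha_{\max}-\alpha_{\min})$ and $\bar\alpha_0=1-\bar\alpha_1$. For $\omega\in\{0,1\}^k$, let $\alpha_\omega\in\mathcal P$ be the parameter with

$$\bar\alpha_\beta=\sum_{i:\,\omega_i=\beta}2^{-i}+2^{-k-1},\qquad\beta\in\{0,1\}.$$

We divide the digits into blocks. Digit $jD+c$ has position $c\in[D]$ in block $j$, where $0\le j<(n-1)G$.

### E.1 The program

Fix a target digit $\ell=j^*D+c^*$. The program uses $2D$ cells $C_{c\beta}$, six registers $o,\phi,S_0,S_1,F_0,F_1$, and four integer counters:

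- a line number, with seven values named test, store$_0$, store$_1$, copy, clear$_0$, clear$_1$ and stop;
- a position $p$;
- two digits $j_1<G$ and $j_0<n-1$, representing the block $j=(n-1)j_1+j_0$.

A counter with value $q$ occupies two registers, holding $q$ and $q^2$. This makes $14$ registers in all.

The register instruction **Start** has guard $\alpha-2\alpha_{\max}o$. Its direction takes the zero state to the state with $o=1$, line test and $p=1$. From then on $o$ supplies constant terms. In particular, $(q-q_0)^2$ is a linear function of $r$ for any fixed $q_0$.

The other instructions are listed below. The guard of each is its test minus $\Lambda\sum(q-q_0)^2$. The sum runs over its counter conditions $q=q_0$, and $\Lambda=3+\alpha_{\max}(T+1)$.

| Instruction | Counter conditions | Test | Effect |
|---|---|---|---|
| Read$(j,\beta)$ | test, block $j$ | $\bar\alpha_\beta-S_\beta-2^{-jD}\big(F_\beta+\frac{1-F_0-F_1}2\big)$ | go to store$_\beta$ |
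| Raise$(c,\beta)$ | store$_\beta$, $p=c$ | $1$ | add $1$ to $C_{c\beta}$ |
| Stored$(c,\beta)$ | store$_\beta$, $p=c$ | $\alpha(C_{c\beta}-\frac12)$ | add $2^{-c}$ to $F_\beta$; $p\leftarrow c+1$; go to test if $c<D$, else to copy |
| Copy$(j,c,\beta)$, for $j<j^*$ | copy, $p=D+1$, block $j$ | $\alpha(C_{c\beta}-\frac12)$ | add $\kappa^{-1}+2^{-jD-c}$ to $S_\beta$; $p\leftarrow c$; go to clear$_\beta$ |
| Lower$(c,\beta)$ | clear$_\beta$, $p=c$ | $1$ | subtract $1$ from $C_{c\beta}$ |
| Cleared$(c,\beta)$ | clear$_\beta$, $p=c$ | $\alpha(\frac12-C_{c\beta})$ | subtract $\kappa^{-1}$ from $S_\beta$ and $2^{-c}$ from $F_\beta$; $p\leftarrow D+1$; go to copy |
| Next | copy, $p=D+1$, block digits as below | $2^{-D-1}-F_0-F_1$ | advance the block; $p\leftarrow1$; go to test |
| Flag | copy, block $j^*$ | $\alpha(C_{c^*1}-\frac12)$ | add $1$ to $\phi$; go to stop |

There is one Next instruction for each value of $j_0<n-2$. It requires that value and increments it. There is also one for each value of $j_1<G-1$. It requires that value and $j_0=n-2$, and it performs the carry. Every counter update in the table goes from a specified value to a specified value, so it adds a fixed vector to $r$.

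**Menus.** Raise and Lower are cell menus. The Read instructions with the same $(j_1,\beta)$ form one register menu. So do the Copy instructions with the same $(j_1,c,\beta)$, if there are any. Every other instruction is a register menu by itself. A menu that reads no cell has $\gamma_1=0$ and an arbitrary cell. All amounts $\lambda_i$ equal $1$, except in Copy.

In a Copy menu, the direction $u$ is the common counter update plus $\kappa^{-1}$ in coordinate $S_\beta$. The amount for block $j$ is $1+\kappa2^{-jD-c}$. This produces the stated change in $S_\beta$ exactly. It perturbs the counter registers by an amount that tends to zero with $\kappa$.

The requirement on register menus holds. For Start, $\langle w,u\rangle=-2\alpha_{\max}$. For every other register menu, adding $u$ leaves the test unchanged and increases the penalty. The increase is the same for all instructions in the menu, since Read and Copy do not change the block.

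**Precision.** Put

$$\mu_0=\min\Big\{2^{-k-1},\frac{\alpha_{\min}}2,\frac{\alpha_{\min}}{2\alpha_{\max}}\Big\},\qquad\tau=\min\Big\{\frac{\mu_0}3,\frac\epsilon{10}\Big\}.$$

The coefficients of the guards do not depend on $\kappa$. Choose $\kappa>0$ so small that the counter perturbations accumulated in $T$ rounds change every guard by at most $\tau$. Then apply Lemma 7.2.

**The tasks.** Let $\pi=1/(280G)$. Give the pay menu probability $1/20$ and each of the at most $2GD$ Copy menus probability $\pi/D$. Apart from Start, at most $2G+8D+n+G\le12G$ menus remain. Give each of them probability $\pi$. Start receives the remaining probability, which is at least $9/10$. Call the resulting task $P_{\ell,\xi}$.

### E.2 Correctness and running time

Take $\alpha=\alpha_\omega$ and condition on the first menu being Start, which is then executed. We first analyze the ideal run, in which counters are exact and an offered instruction is executed exactly when its guard is positive. In all the states described below, every test is at most $\Lambda-1$. An instruction with a violated counter condition therefore has guard at most $-1$.

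We claim that each block $j\le j^*$ begins with all cells nonpositive, $F_0=F_1=0$, and

$$S_\beta=\sum_{i\le jD:\,\omega_i=\beta}2^{-i}.$$

This holds for $j=0$. Suppose that it holds for $j$ and that positions $1,\dots,c-1$ have been read correctly. Put $i=jD+c$. Then $F_0+F_1=1-2^{1-c}$, and the test of Read$(j,\beta)$ equals

$$\sum_{i'\ge i:\,\omega_{i'}=\beta}2^{-i'}+2^{-k-1}-2^{-i}.$$

This is at least $2^{-k-1}$ if $\beta=\omega_i$, and at most $-2^{-k-1}$ otherwise. So the correct Read is executed. Raise then makes the corresponding cell positive, and Stored moves on.

On first reaching the copy line, the positive cells are exactly those with $\beta=\omega_{jD+c}$. There are two cases.

- If $j<j^*$, the positive cells are processed in the order in which their Copy instructions are executed. For each, Copy, Lower and Cleared together add $2^{-jD-c}$ to $S_\beta$, remove $2^{-c}$ from $F_\beta$, and leave the cell nonpositive. Next is enabled exactly when no positive cell remains. This proves the claim for $j+1$.
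- If $j=j^*$, there is no Copy instruction for the block, and Next is disabled. Flag is enabled exactly when $\omega_\ell=1$.

Throughout this run, each instruction has a guard of absolute value at least $\mu_0$, and at most one guard per menu is positive. Since $2\tau<\mu_0$, Lemma 7.2(2) shows that LinUCB follows the ideal run.

We now bound the expected running time.

- Each Read, Next or Flag takes $1/\pi$ rounds on average.
- Suppose that a store stage starts with its cell at $-q\le0$. It needs $q+1$ draws of Raise and then one draw of Stored, which takes $(q+2)/\pi$ rounds on average. The cell ends at $1+q'$, where $q'$ counts the extra draws of Raise. This count is geometric with mean $1$, since the two menus are equally likely.
- A clear stage that starts at $1+q'$ likewise takes $(q'+2)/\pi$ rounds on average. It ends below zero by a geometric amount with mean $1$. Hence every store or clear stage has expected length at most $3/\pi$.
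- When $i$ cells are positive, the wait on the copy line has mean $D/(i\pi)$. These waits total at most $D(1+\ln D)/\pi$ per block.

A block thus takes at most $D(9+\ln D)/\pi$ rounds on average. If $\omega_\ell=1$, the expected round in which Flag is executed is at most

$$1+280(n-1)G^2D(9+\ln D)\le T/20.$$

By Markov's inequality, the flag is raised by round $T/2$ with probability at least $9/10$. If $\omega_\ell=0$, it is never raised.

### E.3 From digits to sample complexity

Now let $\alpha\in\mathcal P$ and the sequence of menus be arbitrary. The flag is always a nonnegative integer, so the pay guard has absolute value greater than $\tau$. The pay instruction is therefore chosen exactly when $\phi\ge1$. By Lemma 7.2(3) and induction on the rounds, the chosen options do not depend on $\xi$.

Let $g_\ell(\alpha)\in[0,1]$ be $20/T$ times the expected number of executions of the pay instruction. By Lemma 7.2(1),

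$$\Big|\,l_T^{P_{\ell,\xi}}(\alpha)+\frac\xi{20}\big(1-g_\ell(\alpha)\big)\Big|\le\tau\qquad\text{for all }\alpha\in\mathcal P.\tag{E.1}$$

The first menu is Start with probability at least $9/10$. Section E.2 therefore gives

$$g_\ell(\alpha_\omega)\ge\tfrac12(0.9)^2>0.4\ \text{ if }\omega_\ell=1,\qquad g_\ell(\alpha_\omega)\le0.1\ \text{ if }\omega_\ell=0.\tag{E.2}$$

**The number of pieces.** Take the single task $P_{k,1}$ and list the $2^k$ values $\alpha_\omega$ in increasing order. The last digit alternates along this list. By (E.1) and (E.2), consecutive expected losses differ by at least $0.01$. The realized losses lie in $[-1,1]$, so each consecutive pair differs with probability at least $1/200$. Hence $Q_{\mathcal D}\ge1+(2^k-1)/200$, which proves the second claim of the theorem.

**The number of tasks.** We use Assouad's method. Put $\eta=500\epsilon\le1/2$ and $\chi_\ell=2\omega_\ell-1$. The distribution $\mathcal D_\omega$ draws $\ell$ uniformly from $[k]$, draws $\xi\in\{-1,1\}$ with mean $-\eta\chi_\ell$, and returns $P_{\ell,\xi}$. Define

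$$U_\omega(\alpha)=\frac1k\sum_{\ell=1}^k\chi_\ell\Big(g_\ell(\alpha)-\frac14\Big)\ge-\frac34.$$

By (E.1), the expected loss under $\mathcal D_\omega$ is within $\tau$ of a constant minus $\eta U_\omega(\alpha)/20$. By (E.2), $U_\omega(\alpha_\omega)\ge0.15$. Any $\alpha$ with $U_\omega(\alpha)<0.1$ thus has excess loss greater than $\eta/400-2\tau>\epsilon$.

Suppose that a learner sees $N\le k/(1000\eta^2)$ pairs $(\ell,\xi)$ and outputs $\hat\alpha$. Flipping one coordinate of $\omega$ changes the law of the sample by a Kullback–Leibler divergence of

$$\frac Nk\,\eta\ln\frac{1+\eta}{1-\eta}\le\frac{3N\eta^2}k\le0.003.$$

By Pinsker's inequality, the total variation distance is below $0.04$. For uniformly random $\omega$ and each $\ell$, it follows that

$$\mathbb E\Big[\chi_\ell\Big(g_\ell(\hat\alpha)-\frac14\Big)\Big]=\frac{\mathbb E[g_\ell(\hat\alpha)\mid\omega_\ell=1]-\mathbb E[g_\ell(\hat\alpha)\mid\omega_\ell=0]}2\le0.02.$$

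So $\mathbb E\,U_\omega(\hat\alpha)\le0.02$. Markov's inequality, applied to $U_\omega(\hat\alpha)+3/4$, gives

$$\Pr[U_\omega(\hat\alpha)\ge0.1]\le\frac{0.77}{0.85}<0.95.$$

The learner therefore fails its guarantee on some $\mathcal D_\omega$. A successful learner needs

$$N>\frac k{1000\eta^2}=\Omega\Big(\frac d{\epsilon^2}\sqrt{\frac{nT}{\log d}}\Big).\qquad\square$$

**Remark 1.** Replace each nonzero instruction reward $y$ by a random reward that equals $y$ with probability $1/(1+|y|)$ and $-\operatorname{sign}(y)$ otherwise. This reward has mean zero, so all mean rewards equal $\langle\theta^*,x\rangle$ for a multiple $\theta^*$ of $e_0$. A run is affected with probability $O(h)$, uniformly in $\alpha$. For small $h$, (E.1) still holds with the same functions $g_\ell$. Theorem 7.1 therefore also holds for tasks with exactly linear mean rewards, provided no bound is imposed on $\|\theta^*\|$.
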